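\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem*{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\F}{_{\mathrm F}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\dist}{dist}
\title{\bf Optimal Posterior Contraction for Random Dot Product Graphs without Regularity Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Xie and Xu proved that the Bernoulli posterior of a random dot product graph contracts at the optimal rate when the dimension is fixed and known, the latent position matrix is well conditioned, and the edge probabilities stay away from zero and one. We construct a prior that needs none of these conditions. For every number of vertices $n$, every dimension $d$ and every true latent position matrix, its posterior contracts at rate $d/n$ in average squared Hellinger distance, with absolute constants and no logarithmic factor. A hierarchical version attains the same rate when $d$ is unknown and satisfies an oracle inequality under misspecification. For well-conditioned latent positions we obtain the rate $d^2/n$, in dense and sparse graphs, together with a matching minimax lower bound. We also extend the original theorem, with its original priors, to graphs of bounded expected degree. Those priors cannot replace ours: on a well-conditioned stochastic block model with some zero edge probabilities, each of them contracts at the exact rate $(\log n)/n$.
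\end{abstract}

\section{Introduction}

Networks of friendships, hyperlinks and neural connections are often analyzed by attaching an unobserved vector to each vertex. In the \emph{random dot product graph} \citep{YS}, two vertices are joined with probability equal to the inner product of their vectors. The model contains the positive semidefinite stochastic block models, and its spectral theory is well developed \citep{survey}. Observed networks tend to be irregular instances of it. They are sparse, their degrees vary over orders of magnitude, some groups never connect to others, and the dimension is unknown.

The Bayesian theory of the model began with \citet{XX}. They combined the Bernoulli likelihood with independent priors on the latent positions, called the result the \emph{posterior spectral embedding}, and proved contraction at rate $1/n$. Their theorem excludes each of the irregular features above. Later work obtained efficient estimates of individual rows by a one-step update \citep{XX2} and by a surrogate likelihood \citep{WX}. These results keep a fixed dimension and edge probabilities of a common order, and they require diverging degrees. Row-wise minimax lower bounds are given by \citet{YL}. \citet{Loyal} analyzed a generalized posterior for dynamic graphs, with a singular value condition and a logarithmic loss.

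Bayesian adaptation to an unknown rank has also carried logarithmic factors, as in matrix completion \citep{MA}. For logistic latent space models with bounded parameters, \citet{LTZ} lose the logarithm of the largest dimension allowed. \citet{GVZ} avoid such a loss for block models, using a Gaussian working likelihood. For arbitrary low-rank edge probability matrices, \citet{JO} give a non-Bayesian polynomial-time estimator whose entrywise $\ell_1$ error is optimal up to a logarithm.

Can a Bernoulli posterior attain the logarithm-free rate at \emph{every} latent position matrix? We show that it can. Our prior is the one whose marginal distribution of the graph is closest to the normalized maximum likelihood distribution. We prove that it spreads its mass evenly over Hellinger balls, including those at boundary points and rank-deficient points of the model. We also show that the choice of prior matters. The priors of \citet{XX} lose at most a logarithmic factor anywhere in the model, and at some well-conditioned matrices they lose exactly that factor.

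Section \ref{sec:pre} recalls the model and gives a minimax lower bound. Section \ref{sec:main} defines the prior and states the main theorem. Section \ref{sec:adapt} applies it to unknown dimension and misspecification. Section \ref{sec:iid} treats independent priors, and Section \ref{sec:disc} discusses limitations. The proofs are in the supplementary material.

\medskip\noindent\textbf{Notations: }For a matrix $M$, we write $\|M\|\F$, $\|M\|_2$ and $\|M\|_1=\sum_{i,j}|M_{ij}|$ for the Frobenius, spectral and entrywise $\ell_1$ norms, and $\sigma_k(M)$ for the $k$th largest singular value. The entrywise minimum of $M$ and a number $\rho$ is $M\wedge\rho$. The orthogonal group is $\mathbb O(d)$, and $e_1,\ldots,e_d$ is the standard basis of $\R^d$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Throughout, $A=2\times10^4$.

\section{Preliminaries}\label{sec:pre}

Let $\cP_n$ be the set of symmetric $n\times n$ matrices with entries in $[0,1]$. Each $P\in\cP_n$ defines a distribution on adjacency matrices,
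\begin{equation}\label{eq:lik}
p_P(y)=\prod_{i\le j}\{y_{ij}P_{ij}+(1-y_{ij})(1-P_{ij})\}.
\end{equation}
Let $\cM_d=\{X\in\R^{n\times d}:XX\T\in\cP_n\}$. For $X=[x_1,\ldots,x_n]\T\in\cM_d$, the distribution $\mathrm{RDPG}(X)$ is $p_X=p_{XX\T}$. The usual parameter space is $\cX^n\subset\cM_d$, where $\cX=\{x\in\R^d:\|x\|_2\le1,\ x\ge0\}$. We denote the true edge probability matrix by $P_0$, its distribution by $p_0$, and expectation over $Y\sim p_0$ by $\E_0$.

\begin{remark}[Loss functions]
For latent positions we use the loss of \citet{XX},
\[
L\F(X,X_0)=\frac1n\dist^2(X,X_0),\qquad \dist(X,X_0)=\min_{W\in\mathbb O(d)}\|X-X_0W\|\F .
\]
For edge probabilities we use the metric $H$ given by
\[
H^2(P,Q)=\sum_{i\le j}\Big\{\big(\sqrt{P_{ij}}-\sqrt{Q_{ij}}\big)^2+\big(\sqrt{1-P_{ij}}-\sqrt{1-Q_{ij}}\big)^2\Big\},
\]
and we abbreviate $H(XX\T,Q)$ to $H(X,Q)$. Thus $H^2\lesssim nd$ means an average squared Hellinger distance of order at most $d/n$ per pair. If the entries of $Q$ are at most $\rho$, then factoring $a-b=(\sqrt a-\sqrt b)(\sqrt a+\sqrt b)$ gives
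\begin{equation}\label{eq:compare}
\|P\wedge\rho-Q\|\F^2\le8\rho H^2(P,Q),\qquad
\|P-Q\|_1\le3\|Q\|_1^{1/2}H(P,Q)+2H^2(P,Q).
\end{equation}
\end{remark}

The result we improve is the following, which is Theorem 3 in the arXiv version of \citet{XX}.

\begin{theorem}[\citealp{XX}]\label{thm:XX}
Let the rows of $X$ be a priori independent, with a common density bounded away from $0$ and $\infty$ on $\cX$. Let $Y\sim\mathrm{RDPG}(X_0)$ with $X_0\in\cX^n$. Suppose that (i) $d$ is fixed; (ii) $X_0\T X_0/n$ converges to a positive definite matrix; and (iii) all entries of $P_0$ lie in $[\delta,1-\delta]$ for a fixed $\delta>0$. Then, for some constant $M$ and all large $n$, each of the events $\{\|XX\T-P_0\|\F^2>Mn\}$ and $\{L\F(X,X_0)>M/n\}$ has expected posterior probability at most $8e^{-nd/2}$.
\end{theorem}

\begin{example}[Stochastic block model]
Suppose that $X_0$ has one distinct row per block. Condition (i) fails if the rank of the block probability matrix grows. Condition (ii) fails if a block of size $o(n)$ contributes a dimension of its own. Condition (iii) fails if the graph is sparse or if two blocks never connect.
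\end{example}

As a benchmark we need a lower bound that tracks dimension and sparsity. If the entries of $XX\T$ are at most $\rho$, then $\sigma_d^2(X)\le\|X\|\F^2/d\le n\rho/d$. The well-conditioned matrices at sparsity $\rho$ therefore form the class
\[
\mathcal C_\rho=\{X\in\cX^n:\ \max_{i,j}x_i\T x_j\le\rho,\ \ \sigma_d^2(X)\ge n\rho/(64d)\}.
\]

\begin{theorem}\label{thm:LB}
Let $n$ exceed an absolute constant, and let $d^2/n\le\rho\le1$. Then
\[
\inf_{\widehat P}\sup_{X\in\mathcal C_\rho}\E_XH^2(\widehat P,XX\T)\gtrsim nd,\qquad
\inf_{\widehat X}\sup_{X\in\mathcal C_\rho}\E_XL\F(\widehat X,X)\gtrsim\frac{d^2}{n}.
\]
\end{theorem}

\section{A Posterior Spectral Embedding Based on the Projection Prior}\label{sec:main}

Fix any nonempty compact set $\Theta\subset\cM_d$, for instance $\cX^n$ or $\cM_d$ itself. Put
\[
\widehat p(y)=\max_{X\in\Theta}p_X(y),\qquad S=\sum_y\widehat p(y).
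\]
Then $\widehat p/S$ is the normalized maximum likelihood distribution of \citet{Sht}. We call a probability measure $\Pi^*$ on $\Theta$ a \emph{projection prior} if it maximizes the concave functional
\begin{equation}\label{eq:prior}
\Phi(\Pi)=\sum_{y:\,\widehat p(y)>0}\widehat p(y)\log\int p_X(y)\,\Pi(\mathrm dX).
\end{equation}
A maximizer exists because $\Phi$ is weakly upper semicontinuous and $\Theta$ is compact. The maximum is finite, as one sees by mixing over one maximum likelihood estimate for each $y$. The prior has no tuning parameter and does not depend on the observed graph. The posterior is the ordinary one, $\Pi^*(\mathrm dX\mid Y)\propto p_X(Y)\Pi^*(\mathrm dX)$.

The marginal distribution of the graph under $\Pi^*$ is the reverse information projection \citep{LB} of $\widehat p/S$ onto the Bayes mixtures. The idea of fitting a prior to the normalized maximum likelihood distribution appears in \citet{BRW}, where it is used for coding and prediction. Our main theorem concerns the contraction of the resulting posterior.

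\begin{theorem}\label{thm:main}
Let $n,d\ge1$, and let $\Pi^*$ be any projection prior on $\Theta$. If $Y\sim\mathrm{RDPG}(X_0)$ for any $X_0\in\Theta$, then for all $R\ge And$,
\[
\E_0\,\Pi^*\{H^2(X,P_0)>R\mid Y\}\le e^{-R/20}.
\]
\end{theorem}

To pass to latent positions, let $Z_\rho(P)$ minimize $\|P\wedge\rho-ZZ\T\|\F$ over $Z\in\R^{n\times d}$. This is the spectral embedding of $P\wedge\rho$. If $\rho=1$, or if $\Theta=\sqrt\rho\,\cX^n$, then $Z_\rho(XX\T)$ is the posterior draw $X$ itself, up to rotation.

\begin{corollary}\label{cor:main}
In Theorem \ref{thm:main}, let $\rho\in(0,1]$ be any upper bound on the entries of $P_0$, and write $P=XX\T$. With expected posterior probability at least $1-e^{-R/20}$,
\begin{gather*}
\|P\wedge\rho-P_0\|\F^2\le8\rho R,\qquad \|P-P_0\|_1\le3\sqrt{R\|P_0\|_1}+2R,\\
\dist^2\{Z_\rho(P),X_0\}\le\min\Big\{\frac{40\rho R}{\sigma_d^2(X_0)},\ 8\sqrt{\rho dR}\Big\}.
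\end{gather*}
Furthermore, the posterior mean $\widetilde P$ of $P$ and the estimator $\widehat X=Z_\rho(\widetilde P)$ satisfy
\[
\E_0H^2(\widetilde P,P_0)\lesssim nd,\qquad
\E_0L\F(\widehat X,X_0)\lesssim\min\Big\{\frac{\rho d}{\sigma_d^2(X_0)},\ d\sqrt{\frac\rho n}\Big\}.
\]
\end{corollary}

To compare with Theorem \ref{thm:XX}, take $\rho=1$ and $R=And$. Its bound on edge probabilities now holds with $M=8Ad$, without any of (i)--(iii). Its bound on latent positions holds under (i) and (ii) alone, and the corollary gives the rate when these fail too. Over $\mathcal C_\rho$ the two risks are of order $nd$ and $d^2/n$, which matches Theorem \ref{thm:LB}. Finally, the relative error $\|P-P_0\|_1/\|P_0\|_1$ of a posterior draw tends to zero whenever the average expected degree is of larger order than $d$, however uneven the degrees are.

\begin{remark}[An exchangeable prior with a positive density]\label{rem:smooth}
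A projection prior may be discrete. For $\Theta=\cX^n$, Theorem \ref{thm:main} also holds for an exchangeable smoothed version whose joint density is, for each $n$, bounded away from $0$ and $\infty$. The construction is given in Section \ref{app:complete}.
\end{remark}

\section{Application: Unknown Dimension and Misspecified Models}\label{sec:adapt}

For $d=1,\ldots,n$, choose a nonempty compact set $\Theta_d\subset\cM_d$, with normalizing constant $S_d$ and projection prior $\Pi_d^*$. Define a prior $\overline\Pi$ on pairs $(d,X)$ by
\[
\overline\Pi(d)\propto S_d\,e^{-And},\qquad X\mid d\sim\Pi^*_d .
\]

\begin{theorem}\label{thm:adapt}
If $Y\sim\mathrm{RDPG}(X_0)$ with $X_0\in\Theta_{d_0}$, then for all $R\ge70And_0$,
\[
\E_0\,\overline\Pi\{H^2(X,P_0)+And>R\mid Y\}\le e^{-R/40}.
\]
For an arbitrary $P_0\in\cP_n$, whenever the right-hand side is finite,
\[
\E_0\int\{H^2(X,P_0)+And\}\,\mathrm d\overline\Pi(d,X\mid Y)\le\min_{k\le n}\ \inf_{X_*\in\Theta_k}\{200\,\mathrm{KL}(p_0\,\|\,p_{X_*})+14Ank\}.
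\]
\end{theorem}

Thus the posterior dimension is at most $70d_0$ with high probability, and adaptation costs only a constant factor. The bounds of Corollary \ref{cor:main} carry over, with $Z_\rho$ computed in dimension $d_0$. By Weyl's inequality, $d_0$ is the number of eigenvalues of $P\wedge\rho$ above any threshold $\lambda$ with $\sqrt{8\rho R}<\lambda\le\sigma_{d_0}^2(X_0)/2$. Under (i) and (ii), one may take $\rho=1$ and $\lambda=n^{3/4}$ for large $n$.

\section{Priors with Independent Latent Positions}\label{sec:iid}

We now return to the priors of Theorem \ref{thm:XX}. In this section the rows of $X$ are independent under $\Pi$, with a common density $\pi$ on $\cX$, and $b=\sup\pi/\inf\pi<\infty$. For $X_0\in\cX^n$ put
\[
\rho=\max\Big\{\frac1n,\ \max_{i,j}P_{0ij}\Big\},\qquad \delta_0=\min_{i,j}P_{0ij}(1-P_{0ij}),\qquad
\kappa=\min\Big\{n,\ \frac{n\rho}{\sigma_d^2(X_0)}\cdot\frac{\rho}{\delta_0}\Big\},
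\]
with $\kappa=n$ if a denominator vanishes.

\begin{theorem}\label{thm:iid}
There is an absolute constant $C$ such that, for all $n,d\ge1$, all $X_0\in\cX^n$ and all $R\ge Cn\{d\log(2\kappa)+\log b\}$,
\[
\E_0\,\Pi\{H^2(X,P_0)>R\mid Y\}\le e^{-R/20}.
\]
The three posterior bounds of Corollary \ref{cor:main} hold for these $R$.
\end{theorem}

Conditions (i)--(iii) make $\kappa$ bounded, so this contains Theorem \ref{thm:XX}. Moreover, $\kappa$ stays bounded if $P_0$ is multiplied by any factor between $1/n$ and $1$. The original posterior therefore attains $H^2=O(n)$ down to bounded expected degree, with no change to the prior. In the worst case the theorem loses a factor $\log n$. The next result shows that this loss occurs even when only condition (iii) is dropped.

\begin{theorem}\label{thm:fail}
Let $d=3$. There is a sequence of four-block stochastic block models $X_0\in\cX^n$, with $X_0\T X_0/n$ converging to a positive definite matrix, that has the following property. For every fixed density $\pi$ bounded away from $0$ and $\infty$ on $\cX$, there are constants $0<c<C$ such that
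\[
\E_0\,\Pi\Big\{\frac{c\log n}{n}\le L\F(X,X_0)\le\frac{C\log n}{n},\quad \|XX\T-P_0\|\F^2\ge cn\log n\ \Big|\ Y\Big\}\to1 .
\]
\end{theorem}

On the same sequence the projection prior attains $L\F=O(1/n)$. In the construction, a block of $s$ vertices prevents a rotation that would give the other vertices more room inside $\cX$. Misplacing this block costs $O(ns)$ in log-likelihood and gains order $n\log n$ in log prior mass. When $s$ is a small multiple of $\log n$, the prior wins.

\section{Discussion}\label{sec:disc}

Theorems \ref{thm:main} and \ref{thm:adapt} are statistical results. The program \eqref{eq:prior} has exponentially many terms, and we do not give an efficient way to solve it or to sample from the posterior. It would be useful to find a tractable prior with the same guarantee, and Theorem \ref{thm:fail} rules out the most obvious candidates. We have not optimized the constants. Our lower bound covers $d^2\le n\rho$, and we make no optimality claim for larger $d$. Finally, $\kappa\ge\min(d,n)$, so Theorem \ref{thm:iid} loses a factor $\log d$ in growing dimension even for well-conditioned matrices. We do not know whether that loss is necessary under condition (iii).

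\appendix
\bigskip
\begin{center}\Large\bf Supplementary Material\end{center}

\section{An Envelope for the Likelihood}

For a compact set $K\subset\cM_d$, write $\bar p_K(y)=\max_{X\in K}p_X(y)$. We bound this function on a Hellinger ball by a short sum of likelihoods from the same ball, using only that $XX\T$ is quadratic in $X$. Logarithm-free entropy bounds of a related kind were obtained by \citet{CLM} for convex hulls of finitely many densities and by \citet{WL} for classes of polynomials. We start from the classical maximal determinant argument of Auerbach and Fekete.

\begin{lemma}\label{lem:auer}
Let $K\subset\R^m$ be nonempty and compact, and let $\ell\ge0$ be an integer. There are $N\le\binom{m+\ell}{m}$ points $X_1,\ldots,X_N\in K$ such that $\max_K|f|\le\sum_a|f(X_a)|$ for every real polynomial $f$ of degree at most $\ell$.
\end{lemma}

\begin{proof}
Let $f_1,\ldots,f_N$ be a basis for the restrictions of these polynomials to $K$. Choose the points to maximize $|\det\{f_c(X_a)\}_{a,c}|$. The maximum is positive by linear independence. By Cramer's rule, $f(X)=\sum_aw_a(X)f(X_a)$ on $K$, where $w_a(X)$ is a ratio of two such determinants with the maximal one in the denominator. Hence $|w_a|\le1$.
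\end{proof}

\begin{lemma}\label{lem:env}
Let $Q\in\cP_n$ and $R\ge And$. Let $K\subset\cM_d$ be nonempty and compact, with $H^2(X,Q)\le R$ on $K$. There are $N\le e^{R/1000}$ points $X_1,\ldots,X_N\in K$ and a function $g\ge0$ such that
\[
\bar p_K\le\sum_{a=1}^Np_{X_a}+g,\qquad \sum_yg(y)\le e^{-R}.
\]
\end{lemma}

\begin{proof}
Let $u,v\ge0$, let $z\in\mathbb C$ with $|z|=e$, and put $w=z(u-v)$. We claim that
\begin{equation}\label{eq:complex}
|v+w|\le v+\operatorname{Re}w+34(\sqrt u-\sqrt v)^2 .
\end{equation}
If $u<4v$, use $|v+w|\le(|v+w|^2+v^2)/(2v)=v+\operatorname{Re}w+|w|^2/(2v)$ and $(u-v)^2\le9v(\sqrt u-\sqrt v)^2$. If $u\ge4v$, use $|v+w|\le v+\operatorname{Re}w+2|w|$ and $u-v\le3(\sqrt u-\sqrt v)^2$. Both $9e^2/2$ and $6e$ are below $34$, which proves the claim.

Formula \eqref{eq:lik} defines $p_P(y)$ for complex matrices $P$ as well. Expand
\[
p_{Q+z(XX\T-Q)}(y)=\sum_{k\ge0}z^k\,T_k(X;y).
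\]
The sum is finite and equals $p_X(y)$ at $z=1$. Each $T_k(\cdot\,;y)$ is a real polynomial of degree at most $2k$ in the $m=nd$ entries of $X$. For $P=XX\T$, apply \eqref{eq:complex} to $(u,v)=(P_{ij},Q_{ij})$ and to $(1-P_{ij},1-Q_{ij})$, and add. The real parts cancel. Multiplying over $i\le j$ gives
\[
\sum_y|p_{Q+z(P-Q)}(y)|\le\exp\{34H^2(P,Q)\},\qquad |z|=e.
\]
Cauchy's integral formula then yields $\sum_y|T_k(X;y)|\le e^{34R-k}$ for every $X\in K$.

Let $D_k=\binom{m+2k}{m}$. With $s=10^{-6}$, the binomial theorem and $m\le R/A$ give
\[
D_k\le s^{-m}(1+s)^{m+2k}\le(2/s)^me^{2sk}\le\exp(8\times10^{-4}R+2\times10^{-6}k).
\]
Put $L=\lceil80R\rceil$ and $r(y)=\sum_{k>L}\max_{X\in K}|T_k(X;y)|$. The points in Lemma \ref{lem:auer} do not depend on the polynomial, and hence not on $y$. Applying that lemma in each degree $2k$, we obtain
\[
\sum_yr(y)\le\sum_{k>L}D_ke^{34R-k}\le e^{35R}\sum_{k>L}e^{-k/2}\le2e^{-5R}.
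\]
Finally, take the points $X_1,\ldots,X_N$ for degree $2L$, so that $N\le D_L\le e^{R/1000}$. The polynomial $f_y=\sum_{k\le L}T_k(\cdot\,;y)$ differs from $X\mapsto p_X(y)$ by at most $r(y)$ on $K$. Therefore
\[
\bar p_K(y)\le\sum_a|f_y(X_a)|+r(y)\le\sum_ap_{X_a}(y)+(N+1)r(y),
\]
and $g=(N+1)r$ has total mass at most $e^{-R}$.
\end{proof}

\begin{lemma}\label{lem:sep}
Let $K$ and $K'$ satisfy the conditions of Lemma \ref{lem:env} with the same $Q$ and $R$. If $H^2\ge R/16$ between every point of $K$ and every point of $K'$, then $\sum_y\sqrt{\bar p_K(y)\bar p_{K'}(y)}\le e^{-R/40}$. The same bound holds with $p_Q$ in place of $\bar p_{K'}$ if $H^2(X,Q)\ge R/16$ on $K$.
\end{lemma}

\begin{proof}
By independence of the edges,
\begin{equation}\label{eq:aff}
\sum_y\sqrt{p_P(y)p_{P'}(y)}\le\exp\{-H^2(P,P')/2\},\qquad P,P'\in\cP_n .
\end{equation}
Insert the two envelopes, with $p_Q$ serving as its own envelope in the second case, and use subadditivity of the square root. Bound the terms that contain a remainder $g$ by the Cauchy--Schwarz inequality. The sum is at most $e^{R/500-R/32}+2e^{R/1000-R/2}+e^{-R}\le e^{-R/40}$.
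\end{proof}

\section{Proof of the Minimax Lower Bound}

\begin{proof}[Proof of Theorem \ref{thm:LB}]
Let $u=d^{-1/2}(1,\ldots,1)\T$, $\ell=\lfloor n/(2d)\rfloor\ge n/(4d)$ and $n'=n-\ell d\ge n/2$. Let $V$ be the matrix whose rows are $\ell$ copies of each vector $\sqrt\rho\,(u+e_k)/4$, $k\le d$. Then
\begin{equation}\label{eq:anchor}
V\T V\succeq\frac{n\rho}{64d}(I_d+d\,uu\T).
\end{equation}
Let $\eta=c_0\sqrt{d/n}$, with $c_0\le1/8$ to be chosen. For $\Omega\in[-1,1]^{n'\times d}$, let $X_\Omega$ consist of $V$ stacked on $F_\Omega=(\sqrt\rho/4)\mathbf 1_{n'}u\T+\eta\Omega$. Since $d^2\le n\rho$, every entry of $X_\Omega$ is at least $\sqrt{\rho/d}/8$, and every row has norm at most $\sqrt\rho/2$. Thus $X_\Omega\in\mathcal C_\rho$, and $P_\Omega=X_\Omega X_\Omega\T$ has entries in $[\rho/64,\rho/4]$.

A uniformly random $n'\times d$ sign matrix has expected spectral norm $\lesssim\sqrt n$. Hence at least half of the sign matrices satisfy $\|\Omega\|_2\le C_1\sqrt n$, for an absolute constant $C_1$. By Hoeffding's inequality, a Hamming ball of radius $n'd/4$ contains at most a fraction $e^{-n'd/8}$ of all sign matrices. Greedy selection gives at least $e^{nd/16}/2$ sign matrices with $\|\Omega\|_2\le C_1\sqrt n$ and pairwise distances $\|\Omega-\Omega'\|\F^2\ge nd/2$.

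Let $\bar P$ be the matrix $P_\Omega$ at $\Omega=0$. For a selected $\Omega$ we have $\|P_\Omega-\bar P\|\F\le\eta\|\Omega\|_2\sqrt{n\rho}$, and so
\[
\mathrm{KL}(p_{P_\Omega}\,\|\,p_{\bar P})\le\sum_{i\le j}\frac{(P_{\Omega,ij}-\bar P_{ij})^2}{\bar P_{ij}(1-\bar P_{ij})}\le86C_1^2c_0^2\,nd .
\]
For a small absolute $c_0$, Fano's inequality shows that every test among the selected matrices has maximal error probability at least $1/2$.

It remains to check separation. By \eqref{eq:anchor}, $\|P_\Omega-P_{\Omega'}\|\F^2\ge\eta^2\|(\Omega-\Omega')V\T\|\F^2\gtrsim\rho nd$. By \eqref{eq:compare}, $H^2(P_\Omega,P_{\Omega'})\gtrsim nd$. Next, $\eta^2n\le n\rho/d$ and \eqref{eq:anchor} give $F_{\Omega'}\T F_{\Omega'}\preceq(n\rho/8)uu\T+2C_1^2\eta^2nI_d\preceq C'V\T V$ for an absolute constant $C'$. For every $W\in\mathbb O(d)$, it follows that
\[
\eta\|\Omega-\Omega'\|\F\le\|F_\Omega-F_{\Omega'}W\|\F+\sqrt{C'}\,\|V(W-I_d)\|\F\lesssim\|X_\Omega-X_{\Omega'}W\|\F .
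\]
Hence $\dist^2(X_\Omega,X_{\Omega'})\gtrsim d^2$. Both $H$ and $\dist$ satisfy the triangle inequality, so the reduction from estimation to testing gives both bounds.
\end{proof}

\section{Proofs for Section \ref{sec:main}}

For a finite measure $\nu$ on $\Theta$, write $q_\cA(y)=\int_\cA p_X(y)\,\nu(\mathrm dX)$ and $q=q_\Theta$. The prior proportional to $\nu$ gives $\cA$ the posterior probability $q_\cA(Y)/q(Y)$. We omit the argument $Y$ inside expectations. For $P_0\in\cP_n$, not necessarily in the model, define the compact sets
\[
B_R=\{X\in\Theta:H^2(X,P_0)\le R\},\qquad K_j=\{X\in\Theta:R_j/4\le H^2(X,P_0)\le R_j\},\quad R_j=4^jR .
\]
Empty sets are omitted from all sums.

\subsection{A criterion for posterior contraction}

We combine the shells of \citet{GGV} with square roots of prior masses, as in \citet{WLP}.

\begin{lemma}\label{lem:crit}
Let $R\ge And$, and suppose that $\nu(B_{R'})\le e^{R'/200}$ for all $R'\ge R$. Then
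\begin{equation}\label{eq:num}
\E_0\sqrt{q_{B_R^c}/p_0}\le2e^{-0.09R}.
\end{equation}
If also $\E_0(p_0/q)\le e^{R/100}$, then $\E_0(q_{B_R^c}/q)\le e^{-R/20}$.
\end{lemma}

\begin{proof}
The sets $K_j$, $j\ge1$, cover $B_R^c$, and $q_{K_j}\le\nu(B_{R_j})\bar p_{K_j}$. By Lemma \ref{lem:sep}, the left side of \eqref{eq:num} is at most $\sum_{j\ge1}e^{R_j/400-R_j/40}\le2e^{-0.09R}$. Next, $q_\cA/q\le(q_\cA/q)^{1/3}$ for any $\cA$. For any event $E$, H\"older's inequality therefore gives
\begin{equation}\label{eq:holder}
\E_0(1_E\,q_\cA/q)\le\big(\E_0\sqrt{q_\cA/p_0}\big)^{2/3}\{\E_0(1_E\,p_0/q)\}^{1/3}.
\end{equation}
The second assertion follows because $2^{2/3}e^{-0.06R+R/300}\le e^{-R/20}$.
\end{proof}

\subsection{The denominator and the mass of Hellinger balls}

In this subsection $\nu=S\,\Pi^*$, and sums run over those $y$ with $\widehat p(y)>0$. For such $y$ we have $q(y)>0$, because $\Phi(\Pi^*)$ is finite. The next lemma is the usual optimality condition for mixture likelihoods \citep{Lin,LB}.

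\begin{lemma}\label{lem:kkt}
For every $X\in\Theta$ and every measurable $\cA\subset\Theta$,
\[
\sum_y\frac{p_X(y)^2}{q(y)}\le\sum_y\frac{\widehat p(y)p_X(y)}{q(y)}\le1,\qquad
\nu(\cA)=\sum_y\widehat p(y)\frac{q_\cA(y)}{q(y)}.
\]
\end{lemma}

\begin{proof}
Let $\psi(X)=\sum_y\widehat p(y)p_X(y)/q(y)$. The right derivative of $\Phi\{(1-t)\Pi^*+t\delta_X\}$ at $t=0$ is $S\{\psi(X)-1\}$, so $\psi\le1$. Also $\int\psi\,\mathrm d\nu=S=\nu(\Theta)$, so $\psi=1$ holds $\nu$-almost everywhere. Integrating over $\cA$ gives the identity.
\end{proof}

The inequality controls the denominator of the posterior at every point of the model. We use the identity to bound the mass of a ball in terms of itself.

\begin{lemma}\label{lem:mass}
For every $P_0\in\cP_n$ and $R\ge And$, we have $\nu(B_R)\le6e^{R/250}\le e^{R/200}$.
\end{lemma}

\begin{proof}
Write $B=B_R$, and assume that it is nonempty. Choose a maximizer $\widehat X(y)\in\Theta$ of the likelihood for each $y$. We split the sum $\nu(B)=\sum_y\widehat p(y)q_B(y)/q(y)$ according to the location of $\widehat X(y)$.

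Since $q_B\le q$, Lemma \ref{lem:env} shows that the terms with $\widehat X(y)\in B_{4R}$ contribute at most $\sum_y\bar p_{B_{4R}}(y)\le2e^{R/250}$.

Every other $y$ has $\widehat X(y)\in K_j$ for some $j\ge2$, and then $\widehat p(y)=\bar p_{K_j}(y)$. Fix $j$, and let $X_1,\ldots,X_N$ and $g$ be given by Lemma \ref{lem:env} for $K_j$ and $R_j$. The $H$-distance between $B$ and $K_j$ is at least $\sqrt{R_j}/2-\sqrt R\ge\sqrt{R_j}/4$, so Lemma \ref{lem:sep} applies to this pair with radius $R_j$. The $y$ with $\widehat X(y)\in K_j$ fall into three classes.
\begin{enumerate}
\item[(a)] Suppose that $\bar p_B(y)>e^{-R_j/40}\widehat p(y)$. Then $\widehat p(y)\le e^{R_j/80}\sqrt{\bar p_B(y)\bar p_{K_j}(y)}$. Using $q_B\le q$, these terms contribute at most $e^{-R_j/80}$.
\item[(b)] Suppose that $g(y)>\widehat p(y)/2$. Using $q_B\le q$ again, these terms contribute at most $2e^{-R_j}$.
\item[(c)] For the remaining $y$ we have $\widehat p(y)\le2\sum_ap_{X_a}(y)$, and hence
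\[
q_B(y)\le\nu(B)\bar p_B(y)\le2\nu(B)e^{-R_j/40}\sum_ap_{X_a}(y).
\]
Applying Lemma \ref{lem:kkt} to each $X_a$, these terms contribute at most $2\nu(B)e^{-R_j/40+R_j/1000}$.
\end{enumerate}
Summing over $j\ge2$ and using $R\ge A$, we obtain $\nu(B)\le2e^{R/250}+1+\nu(B)/2$. Since $\nu$ is finite, the lemma follows.
\end{proof}

\subsection{Completion of the proofs}\label{app:complete}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\nu=S\,\Pi^*$. Lemma \ref{lem:kkt} with $X=X_0$ gives $\E_0(p_0/q)\le1$, and Lemma \ref{lem:mass} gives the mass condition. Apply Lemma \ref{lem:crit}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
The first two bounds are \eqref{eq:compare}. For any $P\in\cP_n$, let $Z=Z_\rho(P)$ and $H=H(P,P_0)$. The definition of $Z$ gives
\[
\|ZZ\T-P_0\|\F^2\le4\|P\wedge\rho-P_0\|\F^2\le32\rho H^2 .
\]
Lemma 5.4 of \citet{Tu} states that, for all $Z,X_0\in\R^{n\times d}$,
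\begin{equation}\label{eq:Tu}
2(\sqrt2-1)\,\sigma_d^2(X_0)\dist^2(Z,X_0)\le\|ZZ\T-X_0X_0\T\|\F^2 .
\end{equation}
Hence $\dist^2(Z,X_0)\le40\rho H^2/\sigma_d^2(X_0)$. With $\|\cdot\|_*$ the nuclear norm, we also have $\dist^2(Z,X_0)=\|Z\|\F^2+\|X_0\|\F^2-2\|(ZZ\T)^{1/2}P_0^{1/2}\|_*$. Since the nuclear norm dominates the trace,
\[
\dist^2(Z,X_0)\le\|(ZZ\T)^{1/2}-P_0^{1/2}\|\F^2\le\|ZZ\T-P_0\|_*\le\sqrt{2d}\,\|ZZ\T-P_0\|\F\le8\sqrt{\rho d}\,H .
\]
The second step is the Powers--St\o rmer inequality. Finally, $H^2(\cdot,P_0)$ is convex, so integrating the tail bound of Theorem \ref{thm:main} gives $\E_0H^2(\widetilde P,P_0)\le And+20$. Apply the preceding inequalities to $\widetilde P$.
\end{proof}

We record an inequality that is also used in Section \ref{app:iid}. Let $X,Z\in\cX^n$, $\epsilon\in(0,1)$ and $X'=(1-\epsilon)X+\epsilon Z\in\cX^n$. Each entry of $P'=X'X'^{\mathrm T}$ is a convex combination of numbers in $[0,1]$, in which the corresponding entry of $P=XX\T$ has weight $(1-\epsilon)^2$. Thus
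\begin{equation}\label{eq:shrink}
P'_{ij}\ge(1-\epsilon)^2P_{ij},\qquad 1-P'_{ij}\ge(1-\epsilon)^2(1-P_{ij}).
\end{equation}
In particular, $p_{X'}\ge(1-\epsilon)^{n(n+1)}p_X\ge e^{-n}p_X$ when $\epsilon=1/(n+2)$.

\begin{proof}[Proof of Remark \ref{rem:smooth}]
By concavity and symmetry of $\Phi$, averaging over row permutations gives an exchangeable projection prior $\Pi^*$. Let $\Lambda$ be the uniform distribution on $\cX^n$. Let $\Pi'$ be the law of $X'$ above, with $\epsilon=1/(n+2)$ and independent $X\sim\Pi^*$, $Z\sim\Lambda$. The measure $\nu=\Lambda+S\,\Pi'$ is exchangeable, and its density is bounded away from $0$ and $\infty$.

By \eqref{eq:shrink} and Lemma \ref{lem:kkt}, $\E_0(p_0/q)\le e^n$. By \eqref{eq:shrink} and \eqref{eq:aff}, $H^2(P',P)\le n$. For $R\ge And$ we have $(\sqrt R+\sqrt n)^2\le1.02R$, so Lemma \ref{lem:mass} gives $\nu(B_R)\le1+6e^{1.02R/250}\le e^{R/200}$. Apply Lemma \ref{lem:crit}.
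\end{proof}

\section{Proofs for Section \ref{sec:adapt}}

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
The prior is proportional to $\nu=\sum_de^{-And}\nu_d$, where $\nu_d=S_d\Pi_d^*$. Define $q_\cA$ from $\nu$ and $q^{(d)}_\cA$ from $\nu_d$. For $t>0$ let $\cA_t=\{(d,X):H^2(X,P_0)+And>2t\}$. We claim that, for each $d$,
\[
\E_0\sqrt{q^{(d)}_{\cA_t}/p_0}\le2e^{0.1And-0.09t}.
\]
If $And\le t$, then $H^2>t$ on the part of $\cA_t$ in dimension $d$. The claim then follows from Lemma \ref{lem:mass} and \eqref{eq:num} with $R=t$. If $And>t$, take $R=And$ and split $\Theta_d$ into $B_R$ and its complement. By Jensen's inequality and the same two results, the expectation is at most $\nu_d(B_R)^{1/2}+1\le2e^{And/400}$, which again implies the claim. Summing over $d$,
\[
\E_0\sqrt{q_{\cA_t}/p_0}\le2e^{-0.09t}\sum_{d\ge1}e^{-0.4And}\le e^{-0.09t}.
\]
For $X_*\in\Theta_k$, Lemma \ref{lem:kkt} and $q\ge e^{-Ank}q^{(k)}$ give $\sum_yp_{X_*}(y)^2/q(y)\le e^{Ank}$. Taking $X_*=X_0$ and applying \eqref{eq:holder}, we get $\E_0\overline\Pi(\cA_t\mid Y)\le\exp(And_0/3-0.06t)$. The choice $t=R/2$ proves the first assertion.

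For the second, fix $X_*\in\Theta_k$ with finite divergence, and let $\xi=\log\{p_0(Y)/p_{X_*}(Y)\}$. For $E=\{\xi\le t/100\}$ we have $\E_0(1_E\,p_0/q)\le e^{t/50+Ank}$. By \eqref{eq:holder},
\[
\E_0\overline\Pi(\cA_t\mid Y)\le\mathbb P_0(\xi>t/100)+\min\{1,\exp(Ank/3-t/20)\}.
\]
The posterior risk is twice the integral of the left side over $t>0$. It is therefore at most $200\,\E_0\xi_++40Ank/3+40$. Since $\E_0\xi_-\le\E_0e^{-\xi}\le1$, we have $\E_0\xi_+\le\mathrm{KL}(p_0\,\|\,p_{X_*})+1$. The assertion follows.
\end{proof}

\section{Proofs for Section \ref{sec:iid}}\label{app:iid}

We use three facts. First, the density of $\Pi$ relative to the uniform distribution on $\cX^n$ lies in $[b^{-n},b^n]$. Second, an $\ell_1$ ball of radius $r$ in $\R^m$ has volume $(2r)^m/m!\le(2er/m)^m$. Third, if the entries of $P=XX\T$ lie in $(0,1)$ for all $X$ in a set $G$, then Jensen's inequality gives
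\begin{equation}\label{eq:chi}
\E_0\frac{p_0}{q}\le\frac1{\nu(G)}\sup_{X\in G}\sum_y\frac{p_0(y)^2}{p_X(y)}
\le\frac{1}{\nu(G)}\exp\Big\{\sup_{X\in G}\sum_{i\le j}\frac{(P_{ij}-P_{0ij})^2}{P_{ij}(1-P_{ij})}\Big\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:iid}]
We verify the conditions of Lemma \ref{lem:crit}. The last sentence of the theorem then follows from the deterministic bounds in the proof of Corollary \ref{cor:main}. Let $m=nd$ and $G_\epsilon=(1-\epsilon)X_0+\epsilon\cX^n$, so that $\Pi(G_\epsilon)\ge b^{-n}\epsilon^m$.

If $\kappa=n$, take $\nu=\Pi$, for which the mass condition is trivial. Inequality \eqref{eq:shrink} with $\epsilon=1/(n+2)$ gives $p_0/q\le(eb)^n(n+2)^m\le e^{R/100}$ when $C$ is large.

Now suppose that $\kappa<n$, and write $\sigma=\sigma_d(X_0)$. Then $\kappa\ge n\rho/\sigma^2\ge d$ and $\kappa\ge\rho/\delta_0$. Take $\epsilon=(4n\kappa)^{-1/2}\le\min(1/2,\sqrt\rho)$ and $\nu=\Pi/\Pi(G_\epsilon)$. Since $\|x_{0i}\|_2\le\sqrt\rho$, on $G_\epsilon$ we have $|P_{ij}-P_{0ij}|\le3\epsilon\sqrt\rho$. By \eqref{eq:shrink}, also $P_{ij}(1-P_{ij})\ge\delta_0/16$ there. Hence \eqref{eq:chi} gives $\E_0(p_0/q)\le e^{36n}\le e^{R/100}$.

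For the mass condition, put $\tau=R/n\ge1$ and $\omega=\sqrt{n\rho}\ge1$. By \eqref{eq:compare}, $\|P-P_0\|_1\le5\tau n\omega$ on $B_R$. We claim that $B_R$ is covered by at most $(3n)^{d^2}$ balls in the norm $\|\cdot\|_1$, each of radius $r=13\tau\kappa^{5/2}\sqrt n$.

\emph{Case 1: $\omega<10\tau\kappa^2$.} The entries of $X$ are nonnegative, so on $B_R$,
\[
\|X\|_1^2\le d\,\Big\|\sum_ix_i\Big\|_2^2=d\|P\|_1\le\kappa(n\omega^2+5\tau n\omega)\le r^2 .
\]
One ball suffices.

\emph{Case 2: $\omega\ge10\tau\kappa^2$.} Let $U\in\R^{n\times d}$ contain the left singular vectors of $X_0$. Its rows satisfy $\|u_i\|_2\le\sqrt\rho/\sigma\le\sqrt{\kappa/n}$. For $X\in B_R$, the matrix $M=X\T U$ has $\|M\|\F\le\sqrt n$ and
\[
M\T M=U\T PU\succeq(\sigma^2-5\tau\kappa\omega)I_d\succeq\frac{\omega^2}{2\kappa}I_d .
\]
Let $v_i=\sum_jP_{0ij}u_j$. Since $M\T x_i=\sum_jP_{ij}u_j$, we have $\sum_i\|M\T x_i-v_i\|_2\le5\tau\omega\sqrt{n\kappa}$. The set of matrices $M$ arising from $B_R$ contains an $n^{-1/2}$-net of itself, in Frobenius norm, with at most $(3n)^{d^2}$ elements. Replacing $M$ by a nearest net element $M_1$ increases the last sum by at most $\sqrt n$. Therefore
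\[
\sum_i\|x_i-(M_1\T)^{-1}v_i\|_1\le\sqrt d\cdot\frac{\sqrt{2\kappa}}{\omega}\cdot6\tau\omega\sqrt{n\kappa}\le r,
\]
which proves the claim.

The set $\cX$ contains a cube of side $d^{-1/2}$. Each ball thus has uniform probability at most $(2er\sqrt d/m)^m\le(142\tau\kappa^3\epsilon)^m$. Since $d\le\kappa<n$, we have $\tau\le\kappa R/m$ and $d\log(3n)=d\log(3n/d)+d\log d\le3n+n\log\kappa$. Consequently
\[
\log\nu(B_R)\le2n\log b+m\log(142e^3\kappa^5R/m).
\]
For a large absolute $C$, this is at most $R/200$ for every $R\ge C\{m\log(2\kappa)+n\log b\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
Partition the vertices into $I_1,\ldots,I_4$. Let $|I_4|=s=\lfloor\gamma\log n\rfloor$, with $\gamma>0$ to be chosen, and make the other three sizes as equal as possible. Give the vertices of $I_k$ the position $z_k$, where
\[
z_1=\frac{e_1}2,\qquad z_2=\frac{e_2+e_3}{2\sqrt2},\qquad z_3=\frac{e_1+e_3}2,\qquad z_4=\frac{e_2}2 .
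\]
Then $X_0\T X_0/n\to\sum_{k\le3}z_kz_k\T/3$, which is positive definite. By Theorem \ref{thm:iid}, the posterior concentrates on $\{H^2(X,P_0)\le C_2n\log n\}$ for some constant $C_2$. Together with \eqref{eq:compare} and \eqref{eq:Tu}, this gives the upper bound on $L\F$. Let $\epsilon=1/15$ and
\[
\cA=\{X\in\cX^n:\ H^2(X,P_0)\le C_2n\log n,\ \ \dist^2(X,X_0)\le\epsilon^2s\}.
\]
By \eqref{eq:Tu}, both lower bounds follow once we show that $\E_0\Pi(\cA\mid Y)\to0$. We take $\nu=\Pi$ and let $n$ be large.

\emph{Step 1: the denominator.} Put
\[
z_1'=\frac{e_1}2,\qquad z_2'=\frac{e_2}2,\qquad z_3'=z_4'=\frac{e_1}2+\frac{e_2+e_3}{2\sqrt2}.
\]
The triples $(z_1',z_2',z_3')$ and $(z_1,z_2,z_3)$ have the same Gram matrix. Let $G\subset\cX^n$ consist of the matrices such that, for $i\in I_k$, each coordinate of $x_i-z_k'$ lies in $(0,n^{-1/2})$, with two further restrictions. The second coordinate for $i\in I_1$ and the first coordinate for $i\in I_2$ must lie in $(0,n^{-1})$. Then
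\[
\log\Pi(G)=-\Big(\frac32+\frac13\Big)n\log n+O(n)=-\frac{11}6n\log n+O(n).
\]
Consider the sum in \eqref{eq:chi} for $X\in G$. A pair in $I_1\times I_2$ has $P_{0ij}=0$ and $P_{ij}=O(1/n)$, so it contributes $O(1/n)$. For all other pairs, $P_{ij}$ is bounded away from $0$ and $1$. Those that avoid $I_4$ have $|P_{ij}-P_{0ij}|=O(n^{-1/2})$ and contribute $O(1/n)$ each. At most $ns$ pairs meet $I_4$, and they contribute $O(1)$ each. The sum is thus at most $C_3ns$, for an absolute constant $C_3$. Choosing $\gamma=1/(12C_3)$ gives
\[
\log\E_0(p_0/q)\le\frac{23}{12}n\log n+O(n).
\]

\emph{Step 2: the prior mass of $\cA$.} Let $X\in\cA$, and choose $W\in\mathbb O(3)$ with $\|X-X_0W\|\F\le\epsilon\sqrt s$. Fix a column $l$, let $v=We_l$, and let $a_k\ge0$ be the average of $x_{il}$ over $i\in I_k$. Since $|I_k|\ge s$, we have $|a_k-z_k\T v|\le\epsilon$ for all $k$.

We claim that $\max(a_1,a_2)>\epsilon$. Otherwise, the inequalities for $k=1,2,3,4$ give in turn
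\[
|v_1|\le4\epsilon,\qquad v_2+v_3\le6\epsilon,\qquad v_3\ge-6\epsilon,\qquad v_2\ge-2\epsilon .
\]
Then $|v_2|\le12\epsilon$ and $|v_3|\le8\epsilon$, so $\|v\|_2^2\le224\epsilon^2<1$. This is impossible for a unit vector.

Choose $k\in\{1,2\}$ with $a_k>\epsilon$. Since $X$ is nonnegative and $P_0$ vanishes on $I_1\times I_2$,
\[
\epsilon|I_k|\sum_{i\in I_{3-k}}x_{il}\le\sum_{i\in I_1}\sum_{j\in I_2}P_{ij}\le H^2(X,P_0)\le C_2n\log n .
\]
Applying this to all three columns, we find a set of $n+O(\log n)$ entries of $X$ whose sum is $O(\log n)$. There are at most eight possibilities for this set. The remaining $2n+O(\log n)$ entries are within $\ell_1$ distance $O(\sqrt{n\log n})$ of the corresponding entries of $X_0W'$, where $W'$ belongs to a fixed $n^{-1}$-net of $\mathbb O(3)$ of size $n^{O(1)}$. Each of these two $\ell_1$ balls has log-volume at most $-n\log n+O(n\log\log n)$. Hence
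\[
\log\Pi(\cA)\le-2n\log n+O(n\log\log n).
\]

\emph{Step 3: conclusion.} Since $\E_0(q_\cA/p_0)\le\Pi(\cA)$, the Cauchy--Schwarz inequality gives
\[
\E_0\Pi(\cA\mid Y)\le\E_0\sqrt{q_\cA/q}\le\{\Pi(\cA)\,\E_0(p_0/q)\}^{1/2}\le\exp\Big\{-\frac{n\log n}{24}+O(n\log\log n)\Big\}\to0.\qedhere
\]
\end{proof}

\end{document}
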